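\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cnt}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}

\title{The Limits of Graph-Dependent Implicit Regularisation\\ on Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations distributed stochastic gradient descent (Distributed SGD) needs to reach the centralised statistical rate on a planar network, when the communication weights, the step size and the stopping time are all chosen optimally. For $n$ agents on a grid with $m$ i.i.d.\ observations each, and for convex, Lipschitz and smooth losses, Richards and Rebeschini guarantee the rate $1/\sqrt{nm}$ after $n^2m$ iterations, up to logarithmic terms. We prove that every doubly stochastic matrix on every planar or toroidal graph requires order $m+(nm)^{3/4}+n^{5/6}m^{1/6}$ iterations. We construct weights on grids that attain this bound, up to a factor $\sqrt{\log n}$ in the middle term. For bounded $m$ the answer is $n^{5/6}$, whereas symmetric weights on a grid require $n$. The lower bound rests on a theorem about non-reversible Markov chains: if $P$ is doubly stochastic on a graph of genus $g$, then the $k$-th smallest singular value of $I-P$ is $O(((k+g)/n)^{2/3})$ for every $k$. The exponent $2/3$ is optimal.
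\end{abstract}

\section{Introduction}

An algorithm that minimises the loss on a training set usually has to be restrained if its output is to predict well. Implicit regularisation does this by taking small steps and stopping early. It suits multi-agent learning, where the data are spread over the nodes of a graph, because it adds nothing to the communication protocol. Each iteration costs a round of messages between neighbours, so the basic question is how many iterations the agents need to predict as well as one learner holding all the data.

\citet{RR18} studied this question for Distributed SGD, in which $n$ agents with $m$ i.i.d.\ observations each alternate between stochastic gradient steps and averaging through a doubly stochastic matrix $P$. For convex, Lipschitz and smooth losses, they obtained the centralised rate $1/\sqrt{nm}$ after $nm/(1-\sigma_2(P))$ iterations, up to logarithmic terms, where $1-\sigma_2(P)$ is the spectral gap. On a square grid with the usual weights this is $n^2m$. They also observed that the network can be treated as one more regularisation parameter.

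Later work has refined the picture. \citet{Kol20} gave sharper optimisation bounds in terms of the spectral gap. \citet{VHJ23} and \citet{TKS26} showed that the rest of the spectrum matters too. \citet{LeB24} extended the graph-independent generalisation bounds, and \citet{RR19} exploited the similarity of the local datasets in least squares regression. \citet{KAK26} studied decentralised stochastic convex optimisation over a wider class of methods, with a lower bound on a path. None of these works says how well Distributed SGD can learn once $P$ is tuned along with the other parameters.

The difficulty is that $P$ need not be symmetric, even on an undirected graph. Non-reversible Markov chains can move information much faster than reversible ones \citep{CLP99,DHN00}, and the variational tools for symmetric matrices do not capture this gain. A lower bound has to exclude every way of circulating the iterates through the network.

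\subsection{Contributions}

We answer the question for planar and toroidal networks. We bound the Test Error from above and below in terms of the singular values $0=\mu_1\le\dots\le\mu_n$ of $I-P$. Each singular value below half the step size costs order $1/(nm)$. The problem is therefore to find how few small singular values a planar matrix can have.

For symmetric matrices on planar graphs of bounded degree it is known that $\mu_k=O(k/n)$. This is due to \citet{ST07} for $k=2$ and to \citet{KLPT11} for all $k$. See \citet{AC18} for higher genus and \citet{Kor93} for Riemannian surfaces. Applied to $(P+P^\top)/2$, these results give only $\mu_k=O(\sqrt{k/n})$ for a general $P$. The closest non-reversible result is that of \citet{Cha23}, who proposed $\mu_2$ as a notion of spectral gap. He proved that among \emph{translation-invariant} nearest-neighbour walks on the two-dimensional torus its largest order is $n^{-2/3}$, attained by a drift with quadratic irrational slope. We need arbitrary weights, for which Fourier analysis is unavailable. We also need the bulk of the spectrum: for bounded $m$, the relevant index $k$ is of order $\sqrt n$.

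Our results are the following.
\begin{enumerate}
\item \textbf{A lower bound for all weights.} On every planar or toroidal graph, whatever the matrix and the step size, the centralised rate requires order $m+(nm)^{3/4}+n^{5/6}m^{1/6}$ iterations.
\item \textbf{Weights that attain it.} Explicit non-symmetric matrices match the bound up to a factor $\sqrt{\log n}$ in the middle term. The guarantee holds for every agent on the periodic grid, and on average over the agents on the planar grid. For $m\le n^{1/3-\varepsilon}$ these matrices are polynomially faster than all symmetric ones.
\item \textbf{Singular values on surfaces.} We prove $\mu_k=O(((k+g)/n)^{2/3})$ for all $k$ and all doubly stochastic matrices on graphs of genus $g$, with no condition on the degrees.
\end{enumerate}

Sections \ref{sec:learning} and \ref{sec:algorithm} describe the problem and the algorithm. Section \ref{sec:results} states the main results, Section \ref{sec:bounds} states the bounds from which they follow, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:test} proves the Test Error bounds, Appendix \ref{app:surface} proves the singular value bound, and Appendix \ref{app:grids} analyses the weights on grids.

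\section{Multi-Agent Learning}
\label{sec:learning}

The agents are the vertices of a simple undirected graph $(V,E)$ with $|V|=n$. Its \emph{genus} is the least genus of an orientable surface on which it can be drawn without crossings. The \emph{planar grid} and the \emph{periodic grid} of side $N$ are the products of two paths and of two cycles on $N$ vertices, respectively. They have $n=N^2$ vertices and genus at most one.

Agent $v$ holds observations $Z_{v,1},\dots,Z_{v,m}$. The $nm$ observations form the dataset $\mathcal D$ and are independent copies of a random variable $Z$. Given a loss $\ell(x,z)$ with $x\in\R^d$, the Test Risk is $r(x):=\E\,\ell(x,Z)$, assumed finite. The Test Error of a random model $X$ is $\E\,r(X)-\min r$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A problem, consisting of a dimension, a loss and a distribution, is \emph{admissible} if every $\ell(\,\cdot\,,z)$ is convex and $1$-Lipschitz with $1$-Lipschitz gradient, and $r$ has a minimiser $x^\star$ with $\|x^\star\|\le1$.

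\begin{remark}[Assumptions]
We set the problem constants to one to isolate the dependence on the network and the sample size. \citet{RR18} bound the norm of a minimiser of the empirical risk instead of $x^\star$. The examples in our lower bounds are one-dimensional and satisfy both conditions.
\end{remark}

\section{Distributed Stochastic Gradient Descent}
\label{sec:algorithm}

A \emph{communication matrix} is a doubly stochastic matrix $P$ with $P_{vw}=0$ unless $v=w$ or $\{v,w\}\in E$. Let the indices $K^s_v$ be independent and uniform on $\{1,\dots,m\}$, and let $\zeta^s_v:=Z_{v,K^{s+1}_v}$ be the observation used by agent $v$ at step $s$. Distributed SGD starts from $X^1_v=0$ and computes
\[
X^{s+1}_v=\sum_{w\in V}P_{vw}\big(X^s_w-\eta\nabla\ell(X^s_w,\zeta^s_w)\big),
\qquad
\widehat X^t_v:=\frac1t\sum_{s=1}^tX^{s+1}_v .
\]
We allow any step size $\eta\in(0,1]$, which includes all those in the Test Error bound of \citet{RR18} for smooth losses. We study the worst-case Test Error, averaged over the agents:
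\[
\Err(P,\eta,t):=\sup_{\text{admissible problems}}\ \frac1n\sum_{v\in V}\big(\E\,r(\widehat X^t_v)-r(x^\star)\big).
\]
A lower bound on $\Err$ is also a lower bound for the worst agent.

\section{Results}
\label{sec:results}

The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. We put $\Lambda:=1+\log\min\{n,t\}$.

\subsection{Arbitrary Weights}

\begin{theorem}[Test Error lower bound for planar and toroidal graphs]
\label{thm:lower}
Let $P$ be a communication matrix on a graph of genus at most one. For all $m,t\ge1$ and $\eta\in(0,1]$,
\[
\Err(P,\eta,t)\gtrsim
\min\Big\{1,\frac1{\eta t}\Big\}
+\underbrace{\frac{\eta^{3/2}}{m}+\eta^2}_{\text{Network terms}}
+\underbrace{\frac1{\sqrt{nm}}+\frac1{\sqrt{nt}}}_{\text{Centralised terms}} .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:theorems}.
\end{proof}

The term $\eta^{3/2}/m$ has a simple interpretation. When the loss has curvature one, an iterate remembers about $T=1/\eta$ steps. In that time, diffusion on a grid covers a region of size $\sqrt T\times\sqrt T$, while diffusion with a drift sweeps a region of size $T\times\sqrt T$. With a drift, the iterate thus averages $mT^{3/2}$ observations. Although order $mT^2$ observations lie within $T$ hops, the theorem says that no choice of weights improves on $mT^{3/2}$.

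\subsection{Optimal Weights}

\begin{theorem}[Test Error upper bound for grids]
\label{thm:upper}
Consider a periodic grid of side $N\ge3$, or a planar grid whose side $N\ge2$ is a power of two. There is a communication matrix $P$, depending only on the graph, such that for all $m,t\ge1$ and $\eta\in(0,1]$ with $\eta t\le nm$,
\[
\Err(P,\eta,t)\lesssim
\frac1{\eta t}+\frac{\eta^{3/2}}m+\eta^2\Big(\Lambda+\frac{\Lambda^2}{m^2}\Big)+\frac{\eta t}{nm}+\frac\eta n .
\]
On the periodic grid, the same bound holds for the Test Error of every agent.
\end{theorem}
\begin{proof}
See Appendix \ref{app:theorems}.
\end{proof}

\begin{corollary}[Optimal implicit regularisation]
\label{cor:rates}
In the setting of Theorem \ref{thm:lower},
\begin{equation}
\label{eq:rate}
\Err(P,\eta,t)\gtrsim\frac1{\sqrt{nm}}+\frac1{\sqrt{nt}}+\frac1{t^{2/3}}+\frac1{m^{2/5}t^{3/5}} .
\end{equation}
For the matrices of Theorem \ref{thm:upper} and the step size
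\[
\eta^\star=\min\Big\{\frac{\sqrt{nm}}t,\ \sqrt{\frac nt},\ \frac1{(\Lambda t)^{1/3}},\ \Big(\frac mt\Big)^{2/5}\Big\},
\]
the reverse inequality holds with the third term multiplied by $\Lambda^{1/3}$. On those grids, the number of iterations needed for $\Err=O(1/\sqrt{nm})$ has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Choice of $P$ & Necessary & Sufficient\\ \hline
Best symmetric & $m+(nm)^{3/4}+n$ & $m+(nm)^{3/4}\sqrt{\log n}+n\log n$\\ \hline
Best overall & $m+(nm)^{3/4}+n^{5/6}m^{1/6}$ & $m+(nm)^{3/4}\sqrt{\log n}+n^{5/6}m^{1/6}$
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
See Appendix \ref{app:corollary}.
\end{proof}

Up to the logarithm, there are three regimes. For $m\le n^{1/7}$ the iteration count is $n^{5/6}m^{1/6}$, and it is set by the differences between the local datasets. For $n^{1/7}\le m\le n^3$ it is $(nm)^{3/4}$, and it is set by the noise of the stochastic gradients. For $m\ge n^3$ it is $m$, a constant number of passes over the data. When $m=2$, as in the experiments of \citet{RR18}, their count $n^2$ can be reduced to order $n^{5/6}$ and no further.

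\section{Test Error and Singular Value Bounds}
\label{sec:bounds}

Let $\mu_1\le\dots\le\mu_n$ be the singular values of $I-P$. Writing $P^k_{vw}$ for $(P^k)_{vw}$, define
\[
\Cnt_P(x):=\#\{k:\mu_k\le x\},\qquad
p_k:=\max_{v,w}P^k_{vw},\qquad
\omega:=\frac1n\sum_{v}\max_wP_{vw}.
\]

\subsection{Test Error Bounds for General Graphs}

The next two lemmas hold for every doubly stochastic $P$, all $m,t\ge1$ and all $\eta\in(0,1]$.

\begin{lemma}[Lower bound through singular values]
\label{lem:lower}
\[
\Err(P,\eta,t)\gtrsim\min\Big\{1,\frac1{\eta t}\Big\}+\frac{\Cnt_P(\eta/2)}{nm}+\mathbf 1_{\{m\ge2\}}\,\eta^2\omega^2+\frac1{\sqrt{n\min\{m,t\}}}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{lemma}[Upper bound through singular values]
\label{lem:upper}
\begin{align*}
\Err(P,\eta,t)\le\frac1{\eta t}
&+\frac{4\eta}{nm}\sum_{k=1}^n\min\Big\{1,\frac{2\eta}{\mu_k}\Big\}\min\Big\{t,\frac2{\mu_k}\Big\}\\
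&+4\eta^2\sum_{k=1}^t(1-\eta)^{k-1}p_k+4\eta^2\Big(1+\frac1m\sum_{k=1}^tp_k\Big)^2 .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The upper bound does not require the agents to be near consensus. We subtract from the iterates a discounted noise process of the kind used by \citet{VHJ23}. The spatial stability estimate of \citet{RR18}, which builds on \citet{HRS16}, controls the correlation between this process and the iterates. We then pass from training loss to Test Risk by a self-bounding argument, as in \citet{LY20}.

\subsection{Singular Values on Surfaces}

\begin{theorem}[Singular value bound]
\label{thm:surface}
Let $P$ be a communication matrix on a graph of genus $g$. For $1\le k\le n$,
\[
\mu_k\lesssim\Big(\frac{k+g}{n}\Big)^{2/3}.
\]
In particular, if $g\le1$ then $\Cnt_P(x)\gtrsim1+nx^{3/2}$ for all $x\in(0,1]$.
\end{theorem}
\begin{proof}
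See Appendix \ref{app:surface}.
\end{proof}

The proof tries to build many almost invariant functions from well-separated sets, in the spirit of \citet{Kor93}. If this fails, it produces flows from a typical vertex to three different sets. As in \citet{BLR10} and \citet{KLPT11}, paths sampled from such flows must often cross. Counting every meeting of two paths as a crossing would give the exponent $1/2$. We instead route the flows along fixed lanes that never cross. A flow that runs for time $T$ needs only about $\sqrt T$ changes of lane, and this saving gives the exponent $2/3$.

\subsection{Communication Matrices for Grids}
\label{sec:matrices}

Let $\Delta$ be the graph Laplacian of the grid. We average a symmetric matrix with a doubly stochastic drift $\Sigma$:
\begin{equation}
\label{eq:P}
P=\frac12\Big(I-\frac\Delta8\Big)+\frac12\Sigma .
\end{equation}

On the periodic grid we use an irrational drift, following \citet{Cha23}. With $T_1,T_2$ the unit shifts in the two coordinates, we take $\Sigma=(T_1+\sqrt2\,T_2)/(1+\sqrt2)$.

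On the planar grid of side $N=2^p$, put $M=2^{\lfloor2p/3\rfloor}$, so that $M^3\le n\le4M^3$. Cut the grid into $M\times M$ blocks. They form a grid of even side, which has a Hamiltonian cycle, and we fix one with an orientation. Fill each block with $M$ directed paths from the side where the cycle enters to the side where it leaves. These are parallel lines if the cycle goes straight. If it turns, they are the nested L-shapes $\{(a,b):\max\{a,b\}=i\}$, in coordinates measured from the inner corner. Number the paths from left to right, facing the direction of travel. The paths with a given number join into a directed cycle, which we call a \emph{lane}. Let $(\Sigma f)(x)$ be the value of $f$ at the successor of $x$ in its lane.

\begin{proposition}[Network terms for grids]
\label{prop:grids}
On either grid, every matrix of the form \eqref{eq:P} satisfies $p_k\lesssim1/\min\{k,n\}$. For the two drifts above, $\Cnt_P(x)\lesssim1+nx^{3/2}$ for all $x\ge0$.
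\end{proposition}
\begin{proof}
See Appendix \ref{app:grids}.
\end{proof}

The bound on $\Cnt_P$ in Theorem \ref{thm:surface} is therefore sharp at all scales simultaneously.

\section{Conclusion}
\label{sec:conclusion}

Tuning the communication matrix together with the step size and the stopping time reduces the guarantee of \citet{RR18} on a grid from $n^2m$ iterations to $m+(nm)^{3/4}+n^{5/6}m^{1/6}$, up to a logarithm. No planar or toroidal network does better.

We have not closed the factor $\sqrt{\log n}$ in the middle regime, and on the planar grid our upper bound concerns the average agent only. The lower bound applies to Distributed SGD with a fixed matrix, a constant step size and uniformly averaged iterates. It does not restrict methods that route data or keep extra state. It would be interesting to know whether a varying step size alone can improve the exponent $5/6$.

\appendix

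\section{Proofs of Test Error Bounds}
\label{app:test}

We use the matrices
\[
Q:=(1-\eta)P,\qquad
\Phi:=\eta P(I-Q)^{-1}=\eta\sum_{k\ge1}(1-\eta)^{k-1}P^k,\qquad
\Gamma:=\sum_{k=1}^tP^k .
\]
They commute and have non-negative entries. Since $\|P\|=1$, we have $\|\Phi\|\le1$, $\|\Gamma\|\le t$ and $\|(I-Q)^{-1}\|\le1/\eta$. Moreover,
\begin{equation}
\label{eq:identities}
I-\Phi=(I-Q)^{-1}(I-P),\qquad
\Phi(I-P)=\eta(I-\Phi)P,\qquad
\Gamma(I-P)=P-P^{t+1}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:lower}}
\label{app:lower}

It suffices to give one admissible problem for each term. Let $H$ be the Huber function, with $H(0)=0$ and $H'(x)=\max\{-1,\min\{x,1\}\}$.

\paragraph{Slow progress.}
Take $\ell(x,z)=aH(x-1)$ with $a=\min\{1,1/(2\eta t)\}$. Then $\widehat X^t_v\le\eta at\le1/2$, so the Test Error is at least $a/8$. If $\eta t\le3$ this is at least $1/48$, which proves the whole lemma because each term is at most one. Assume from now on that $\eta t\ge3$.

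\paragraph{Differences between datasets.}
Take $\ell(x,z)=H(x-z)$ with $Z$ uniform on $\{\pm1/2\}$. The iterates stay in $[-1/2,1/2]$, where $\nabla\ell(x,z)=x-z$ and $r(x)-r(x^\star)=x^2/2$. Let $\bar Z\in\R^n$ be the vector of local sample means. It is centred with covariance $I/(4m)$. Solving $\E[X^{s+1}|\mathcal D]=Q\,\E[X^s|\mathcal D]+\eta P\bar Z$ gives
\[
\E[\widehat X^t|\mathcal D]=\Big(I-\frac1t\sum_{s=1}^tQ^s\Big)\Phi\bar Z,
\qquad\text{where}\qquad
\Big\|\frac1t\sum_{s=1}^tQ^s\Big\|\le\frac1{\eta t}\le\frac12 .
\]
By Jensen's inequality, the average Test Error is at least $\E\|\Phi\bar Z\|^2/(8n)=\|\Phi\|_F^2/(32nm)$. If $f$ is a unit right singular vector of $I-P$ with singular value at most $\eta/2$, then \eqref{eq:identities} gives $\|f-\Phi f\|\le1/2$. Hence $\|\Phi\|_F^2\ge\Cnt_P(\eta/2)/4$.

\paragraph{Gradient noise.}
Let $m\ge2$. We use a piecewise quadratic loss to turn noise into bias, as \citet{Woo20} do for local SGD. Take $\ell(x,z)=\varphi(x)-zx$ with $Z$ uniform on $\{\pm1/4\}$, where $\varphi(0)=0$ and $\varphi'(x)$ is $\min\{x,x/2\}$ truncated to $[-1/2,1/2]$. Each gradient step is a non-decreasing map that sends the endpoints of $[-1/4,1/2]$ into this interval, so the iterates stay there. On this interval $\varphi'(x)=\frac34x-\frac14|x|$ and $r(x)-r(x^\star)\ge x^2/4$. The mean $a_s:=\frac1n\sum_v\E X^s_v$ therefore satisfies $a_2=0$ and
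\[
a_{s+1}=\Big(1-\frac{3\eta}4\Big)a_s+\frac{\eta}{4n}\sum_v\E|X^s_v| .
\]
For $s\ge2$, resampling the index $K^s_w$ preserves the law of $X^s_v$ and changes its value by an amount whose expected modulus is $\eta P_{vw}(1-1/m)/4$. Thus $\E|X^s_v|\ge\eta P_{vw}/16$ for every $w$, and the last term above is at least $\eta^2\omega/64$. It follows that $a_s\ge\frac{\eta\omega}{48}(1-(1-3\eta/4)^{s-2})$, and so
\[
\frac1t\sum_{s=2}^{t+1}a_s\ge\frac{\eta\omega}{48}\Big(1-\frac4{3\eta t}\Big)\ge\frac{\eta\omega}{96}.
\]
By Jensen's inequality, the average Test Error is at least $(\eta\omega/96)^2/4$.

\paragraph{Statistical limit.}
This is the standard two-point argument. Take $\ell(x,z)=\psi(zx)$ with $z\in\{\pm1\}$ and $\psi'(u)=\max\{-1/2,\min\{u-1,0\}\}$. Put $n':=n\min\{m,t\}$ and $\varepsilon:=1/(3\sqrt{n'})$, and consider the two distributions with $\E Z=\pm\varepsilon$. On $[-1/2,1/2]$ we have $r'=-\E Z/2$, so $r(x)-r(x^\star)\ge\varepsilon/4$ whenever $x\,\E Z\le0$. Given the indices, the outputs depend on at most $n'$ observations. The Kullback--Leibler divergence per observation is at most $3\varepsilon^2$, so by Pinsker's inequality the two laws of an output are within $1/2$ in total variation. For one of the distributions, the average Test Error is therefore at least $\varepsilon/16$. \qed

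\subsection{Proof of Lemma \ref{lem:upper}}
\label{app:upper}

Fix an admissible problem and define
\[
\xi(z):=\nabla\ell(x^\star,z),\qquad
b(x,z):=\ell(x,z)-\ell(x^\star,z)-\langle\xi(z),x-x^\star\rangle .
\]
Then $\|\xi\|\le1$, $\E\,\xi(Z)=0$ and $\E\,b(x,Z)=r(x)-r(x^\star)$. Each $b=b(\,\cdot\,,z)$ is convex with $1$-Lipschitz gradient and attains its minimum $0$ at $x^\star$. The standard inequalities for such functions \citep[Theorem 2.1.5]{Nes04} give $\|\nabla b\|^2\le2b$ and
\begin{align}
\langle\nabla b(x),x-x^\star\rangle&\ge b(x)+\tfrac12\|\nabla b(x)\|^2,\label{eq:coco}\\
b(y)\le b(x)+\|\nabla b(x)\|\,\|y-x\|+\tfrac12\|y-x\|^2&\le2b(x)+\|y-x\|^2.\label{eq:self}
\end{align}

\paragraph{Stability.}
Fix an agent $w$ and a time $j$. Let $\widetilde X$ be the run with the same indices in which the data point $Z_{w,K^{j+1}_w}$ is replaced by an independent copy. Given the indices, $\widetilde X$ has the law of $X$, and $\zeta^j_w$ is a copy of $Z$ independent of $\widetilde X$. Put $\delta^s_v:=\|X^s_v-\widetilde X^s_v\|$ and $I_s:=\mathbf 1\{K^{s+1}_w=K^{j+1}_w\}$. A gradient step on a common observation is non-expansive \citep{HRS16}, and a step on different observations adds at most $2\eta$ to the distance. Hence $\delta^{s+1}_v\le\sum_uP_{vu}\delta^s_u+2\eta P_{vw}I_s$, and
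\[
\delta^s_v\le2\eta\sum_{k=1}^{s-1}P^k_{vw}I_{s-k}.
\]
Here $I_j=1$, and the other $I_s$ are independent Bernoulli variables of mean $1/m$. For $j<s\le t+1$, since $\E\langle\xi(\zeta^j_w),\widetilde X^s_v-x^\star\rangle=0$, we get
\begin{equation}
\label{eq:correlation}
\big|\E\langle\xi(\zeta^j_w),X^s_v-x^\star\rangle\big|\le\E\,\delta^s_v\le2\eta\Big(P^{s-j}_{vw}+\frac{\Gamma_{vw}}m\Big).
\end{equation}
For $(w,j)=(v,s)$ with $s\le t+1$, we get $\E(\delta^s_v)^2\le4\eta^2(\Gamma_{vv}^2/m^2+\Gamma_{vv}/m)$. Then \eqref{eq:self} gives
\begin{equation}
\label{eq:gen}
\E\,r(X^s_v)-r(x^\star)=\E\,b(\widetilde X^s_v,\zeta^s_v)\le2\,\E\,b(X^s_v,\zeta^s_v)+4\eta^2\Big(1+\frac1m\sum_{k=1}^tp_k\Big)^2 .
\end{equation}

\paragraph{Descent.}
Define $Y^1_v=0$ and $Y^{s+1}_v=\sum_wP_{vw}((1-\eta)Y^s_w-\eta\,\xi(\zeta^s_w))$, so that
\begin{equation}
\label{eq:Y}
Y^s_v=-\eta\sum_{k=1}^{s-1}(1-\eta)^{k-1}\sum_wP^k_{vw}\,\xi(\zeta^{s-k}_w).
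\end{equation}
The process $U^s_v:=X^s_v-Y^s_v-x^\star$ satisfies $U^{s+1}_v=\sum_wP_{vw}\big(U^s_w-\eta(\nabla b(X^s_w,\zeta^s_w)-Y^s_w)\big)$. Dropping the indices, and using \eqref{eq:coco} and $\eta\le1$,
\begin{align*}
\|U-\eta(\nabla b-Y)\|^2
&=\|U\|^2-2\eta\langle\nabla b-Y,X-x^\star-Y\rangle+\eta^2\|\nabla b-Y\|^2\\
&\le\|U\|^2-2\eta b+2\eta\langle Y,X-x^\star\rangle-\eta(1-\eta)\|\nabla b-Y\|^2-\eta\|Y\|^2\\
&\le\|U\|^2-2\eta b+2\eta\langle Y,X-x^\star\rangle .
\end{align*}
Averaging by $P$ does not increase the sum of squared norms. Sum over the agents and over $s=1,\dots,t+1$. Since $\|U^1_v\|\le1$, $Y^1_v=0$ and $b\ge0$,
\begin{align}
\frac1{nt}\sum_{s=2}^{t+1}\sum_v\E\,b(X^s_v,\zeta^s_v)
&\le\frac1{2\eta t}+\frac1{nt}\sum_{s=2}^{t+1}\sum_v\E\langle Y^s_v,X^s_v-x^\star\rangle\nonumber\\
&\le\frac1{2\eta t}+2\eta^2\sum_{k=1}^t(1-\eta)^{k-1}p_k+\frac{2\eta}{nm}\sum_{v,w}\Phi_{vw}\Gamma_{vw}.\label{eq:descent}
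\end{align}
The second line uses \eqref{eq:correlation}, \eqref{eq:Y} and $\sum_w(P^k_{vw})^2\le p_k$.

\paragraph{Singular values.}
Let $(x_k)$ and $(y_k)$ be orthonormal bases with $(I-P)x_k=\mu_ky_k$. By \eqref{eq:identities}, $\mu_k\|\Phi y_k\|\le2\eta$ and $\mu_k\|\Gamma y_k\|\le2$. Thus
\[
\sum_{v,w}\Phi_{vw}\Gamma_{vw}=\sum_k\langle\Phi y_k,\Gamma y_k\rangle\le\sum_k\min\Big\{1,\frac{2\eta}{\mu_k}\Big\}\min\Big\{t,\frac2{\mu_k}\Big\}.
\]
The lemma follows from this bound, \eqref{eq:gen}, \eqref{eq:descent} and the convexity of $r$. \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:upper}}
\label{app:theorems}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:lower}. Theorem \ref{thm:surface} gives $\Cnt_P(\eta/2)/(nm)\gtrsim\eta^{3/2}/m$, which also covers the term $\eta^2$ when $m=1$. By Euler's formula the average degree is at most $6$. Jensen's inequality then gives $\omega\ge\frac1n\sum_v(1+\deg v)^{-1}\ge1/7$.
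\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:upper} to the matrices of Section \ref{sec:matrices}. Proposition \ref{prop:grids} gives $k\le\Cnt_P(\mu_k)\lesssim1+n\mu_k^{3/2}$. So $\mu_k\gtrsim(k/n)^{2/3}$ for all $k$ larger than a universal constant, and
\[
\sum_k\min\Big\{1,\frac{2\eta}{\mu_k}\Big\}\min\Big\{t,\frac2{\mu_k}\Big\}
\lesssim t+n\int_0^\infty\min\{1,\eta y^{-2/3}\}\,y^{-2/3}\,dy=t+6n\sqrt\eta .
\]
The proposition also gives $\sum_{k\le t}(1-\eta)^{k-1}p_k\lesssim\Lambda+1/(\eta n)$ and $\sum_{k\le t}p_k\lesssim\Lambda+t/n$. Substituting these bounds and using $(\eta t/(nm))^2\le\eta t/(nm)$ proves the claim. On the periodic grid $P$ commutes with translations, so all agents have the same Test Error.
\end{proof}

\subsection{Calculations for Corollary \ref{cor:rates}}
\label{app:corollary}

\paragraph{General weights.}
Comparing $\eta$ with $t^{-1/3}$ and with $(m/t)^{2/5}$ shows that
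\[
\min\Big\{1,\frac1{\eta t}\Big\}+\eta^2\ge\frac1{t^{2/3}},\qquad
\min\Big\{1,\frac1{\eta t}\Big\}+\frac{\eta^{3/2}}m\ge\frac1{m^{2/5}t^{3/5}} .
\]
This proves \eqref{eq:rate}. For $\eta=\eta^\star$ we have $\eta\le t^{-1/3}$ and $\eta t\le nm$. Each of $\eta t/(nm)$, $\eta/n$, $\eta^2\Lambda$ and $\eta^{3/2}/m$ is at most $1/(\eta t)$. Also $\eta^2\Lambda^2/m^2\lesssim\eta^{3/2}/m$, because $t^{-1/6}\Lambda^2$ is bounded. Theorem \ref{thm:upper} thus gives $\Err\lesssim1/(\eta^\star t)$, which is the stated upper bound. Requiring each term to be $O(1/\sqrt{nm})$ gives the second row of the table.

\paragraph{Symmetric weights.}
The eigenvalues of $\Delta$ are $4\sin^2(\pi a_1/N')+4\sin^2(\pi a_2/N')$ for $0\le a_1,a_2<N$, where $N'=2N$ on the planar grid and $N'=N$ on the periodic grid. The $k$-th smallest is of order $(k-1)/n$. A symmetric $P$ satisfies $0\preceq I-P\preceq\Delta$, so $\Cnt_P(\eta/2)\gtrsim n\eta$. Lemma \ref{lem:lower} then gives $\Err\gtrsim\min\{1,1/(\eta t)\}+\eta/m\ge1/\sqrt{mt}$. Together with \eqref{eq:rate}, this proves necessity in the first row.

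For sufficiency take $\Sigma=I$ in \eqref{eq:P}, so that $I-P=\Delta/16$. The sum over singular values in Lemma \ref{lem:upper} is now $O(t+n\log n)$. The bound of Theorem \ref{thm:upper} therefore holds with $\eta^{3/2}/m$ replaced by $\eta(\log n)/m$. The choice $\eta=\sqrt{nm}/t$ gives the stated count. \qed

\section{Proof of the Singular Value Bound}
\label{app:surface}

\subsection{Setup}

For $f:V\to\R$, write $\pi(f):=\frac1n\sum_xf(x)$, $\|f\|_1:=\pi(|f|)$ and $\|f\|_2^2:=\pi(f^2)$. The matrix $P$ is a contraction in both norms. Since $\pi((I-P)f)=0$,
\begin{equation}
\label{eq:positive}
\|(I-P)f\|_1=2\pi\big(((I-P)f)_+\big).
\end{equation}
By Birkhoff's theorem, $P$ is a convex combination of permutation matrices that are themselves communication matrices. Singular values are continuous, so we may assume that $P$ has rational entries.

\subsection{Almost Invariant Functions}

\begin{lemma}
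\label{lem:family}
Let $q,\varepsilon,J>0$. Suppose that finitely many non-negative functions $u_j$ satisfy
\begin{equation}
\label{eq:family}
\sum_ju_j\le1,\qquad\max_j\pi(u_j)\le\frac1J,\qquad\sum_j\|(I-P)u_j\|_1\le4q,
\end{equation}
and $\sum_j\|u_j\|_2^2\ge\varepsilon^2$. Then $\Cnt_P(256q/\varepsilon^3)\ge3\varepsilon^2J/4$.
\end{lemma}
\begin{proof}
Put $T:=\lceil\varepsilon^2/(32q)\rceil$ and $w_j:=\frac1T\sum_{i=0}^{T-1}P^iu_j$. Since $|u_j-w_j|\le1$,
\[
\sum_j\|u_j-w_j\|_2^2\le\sum_j\|u_j-w_j\|_1\le\frac{T-1}2\cdot4q\le\frac{\varepsilon^2}{16}.
\]
Since $(I-P)w_j=(u_j-P^Tu_j)/T$ and $\sum_j\|u_j\|_2^2\le1$, we also have $\sum_j\|(I-P)w_j\|_2^2\le4/T^2$.

Let $\Pi$ be the orthogonal projection on the span of the right singular vectors of $I-P$ with singular value at most $8/(\varepsilon T)$. This threshold is at most $256q/\varepsilon^3$. Then $\sum_j\|(I-\Pi)w_j\|_2^2\le\varepsilon^2/16$. The triangle inequality gives $\sum_j\|(I-\Pi)u_j\|_2^2\le\varepsilon^2/4$, so $\sum_j\|\Pi u_j\|_2^2\ge3\varepsilon^2/4$. On the other hand, if $\|f\|_2=1$ then
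\[
\sum_j\pi(u_jf)^2\le\sum_j\pi(u_j)\,\pi(u_jf^2)\le\frac1J .
\]
Summing over an orthonormal basis of the range of $\Pi$ gives $\sum_j\|\Pi u_j\|_2^2\le\operatorname{rank}(\Pi)/J$.
\end{proof}

\subsection{A Crossing Inequality}

The next lemma is the only step that uses the genus. A \emph{cluster} is a set of vertices that induces a connected subgraph.

\begin{lemma}
\label{lem:crossing}
Let $A$ be the union of $J$ disjoint clusters, each given a colour in $\{1,2,3\}$. Let $\alpha:V\to[0,\infty)$ vanish on $A$. For each colour $i$, let $f_i:V\to[0,1]$ vanish on the clusters of the other colours and satisfy $Pf_i-f_i\ge\alpha$ outside $A$. Then
\[
\Big(\sum_x\alpha(x)\Big)^2\le24(J+2g)\sum_{i=1}^3\sum_{x,y}P_{xy}\big(f_i(y)-f_i(x)\big)_+ .
\]
\end{lemma}
\begin{proof}
Put $F:=\sum_x\alpha(x)$, which we may assume is positive. Put $\lambda_i(x):=\sum_yP_{xy}(f_i(y)-f_i(x))_+$ and $\Xi:=\sum_{i,x}\lambda_i(x)$.

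\emph{Step 1: non-crossing lanes.}
Choose a positive integer $D$ such that $DP$ has integer entries. Start from a drawing of the graph on a surface of genus $g$. Draw $DP_{xy}$ parallel arcs from $x$ to $y$ alongside the edge $\{x,y\}$, or as small loops if $x=y$. Of the original edges, keep only those inside clusters.

Around a vertex $x\notin A$ there are $D$ incoming and $D$ outgoing arc ends in a cyclic order. Pair an incoming end with an adjacent outgoing end, remove both from the order, and repeat. No two of the resulting pairs cross. For an arc $e$ entering $x$, let $e^+$ be the arc leaving $x$ that is paired with it.

\emph{Step 2: flows.}
Form an auxiliary network with one node for each arc and one node, called a hub, for each vertex outside $A$. Fix a colour $i$. For every arc $e$ with head $x\notin A$, let $y$ be the head of $e^+$, and send
\begin{itemize}
\item $\min\{f_i(x),f_i(y)\}/D$ units from $e$ to $e^+$;
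\item $(f_i(x)-f_i(y))_+/D$ units from $e$ to the hub $x$;
\item $(f_i(y)-f_i(x))_+/D$ units from the hub $x$ to $e^+$.
\end{itemize}
An arc with head $y$ receives $f_i(y)/D$ if its tail is outside $A$, and nothing otherwise. It emits $f_i(y)/D$ if $y\notin A$. The hub $x$ emits $\lambda_i(x)$ in total, and its net outflow is $Pf_i(x)-f_i(x)\ge\alpha(x)$. The only sinks are therefore arcs entering a cluster of colour $i$.

Decompose this flow into cycles and weighted paths from sources to sinks. Keep only the paths that start at hubs, and scale down those starting at $x$ to have total weight $\alpha(x)$. Each such path describes a walk along the arcs that ends in a cluster of colour $i$ and avoids $A$ before that. We say that the walk \emph{switches} at $x$ if the path contains the hub $x$. In particular, it switches at its starting point.

\emph{Step 3: random tripods.}
Draw a root from the distribution $\alpha/F$. For each colour, draw a walk from that root with probability proportional to its weight. We call the three walks a \emph{tripod}. The walk of colour $i$ switches at $x\notin A$ with probability at most $\lambda_i(x)/F$. To visit $x$ it must use an arc leaving $x$, and these arcs receive total flow $Pf_i(x)\le1$. So it visits $x$ with probability at most $1/F$.

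Draw $R:=4J+8g$ independent tripods. An ordered pair of distinct tripods is in \emph{conflict} if the first switches at a vertex visited by the second. This has probability at most $3\Xi/F^2$. Fix an outcome with at most $3R^2\Xi/F^2$ conflicts, and discard one tripod from each conflict. This leaves $R'\ge R-3R^2\Xi/F^2$ tripods without conflicts.

\emph{Step 4: Euler's formula.}
Consider a vertex outside $A$ at which no remaining tripod switches. Split it into $D$ vertices, one for each pair $(e,e^+)$. The pairs do not cross, so the graph obtained by splitting all such vertices is still drawn on the surface. The remaining walks are walks in this graph.

Distinct tripods now share no vertex outside $A$. Indeed, an unsplit vertex outside $A$ is visited only by the tripod that switches there. If two tripods share a split vertex, both entered it by the same arc, so they also share the tail of that arc. Continuing backwards, we reach a shared unsplit vertex outside $A$, because roots are unsplit. This is impossible.

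Contract each cluster to a point, and do the same with the part of each tripod outside $A$. We obtain as a minor a simple bipartite graph with $R'+J$ vertices and $3R'$ edges. Euler's formula bounds its number of edges by $2(R'+J)+4g$, so $R'\le2J+4g=R/2$. Hence $R/2\le3R^2\Xi/F^2$, that is, $F^2\le6R\,\Xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:surface}}

Fix $k$ and set
\[
\delta:=\frac1{32},\qquad\varepsilon:=\frac\delta{12},\qquad J:=\frac{2k}{\varepsilon^2},\qquad q:=\Big(\frac{100(J+2g)}{\varepsilon^2n}\Big)^{2/3}.
\]
We show that $\mu_k\le256q/\varepsilon^3$. Since $\mu_k\le2$, we may assume $q<1$, and then $qn\ge q^{3/2}n\ge J/\delta$. It suffices to find functions that satisfy the hypotheses of Lemma \ref{lem:family}.

\paragraph{The killed walk.}
Consider the Markov chain with matrix $P$ that is killed with probability $q$ before each step. For $S\subseteq V$, let $h_S(x)$ be the probability that its trajectory from $x$ meets $S$, counting time zero. Define $h^*_S$ in the same way for $P^\top$. From a uniform start, the trajectory $(x_0,\dots,x_l)$ has probability $\frac1nq(1-q)^l\prod_iP_{x_ix_{i+1}}$. Its reversal is thus distributed as the trajectory for $P^\top$, and we may define
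\[
c(S):=\pi(h_S)=\pi(h^*_S).
\]
The function $c$ is monotone and subadditive, and $c(S)\ge|S|/n$. From a uniform start, the expected number of visits to each vertex is $1/(qn)$. So $c(\{x\})\le1/(qn)\le\delta/J$.

If $h$ is a sum of functions $h_S$, then $(1-q)Ph\le h$. Along the killed walk, with value zero after killing, $h$ is therefore a non-negative supermartingale. The maximal inequality gives
\begin{equation}
\label{eq:maximal}
c(\{h\ge1/4\})\le4\pi(h).
\end{equation}
By reversal, the same holds for sums of functions $h^*_S$.

\paragraph{Choosing clusters.}
We try to choose clusters $A_1,\dots,A_J$ with $\delta/J\le c(A_j)\le2\delta/J$. Given the first $j-1$, define
\[
O_j:=\Big\{\sum_{i<j}h_{A_i}\ge\frac14\Big\}\cup\Big\{\sum_{i<j}h^*_{A_i}\ge\frac14\Big\}.
\]
This set contains the earlier clusters, and $c(O_j)\le16\delta=1/2$ by \eqref{eq:maximal}. Suppose that some connected component $S$ of the subgraph induced on $V\setminus O_j$ has $c(S)\ge\delta/J$. Grow a connected subset of $S$ one vertex at a time until $c$ first reaches $\delta/J$, and call it $A_j$. Subadditivity gives $c(A_j)\le2\delta/J$.

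\paragraph{Case 1: the construction stops early.}
For some $j$, every component $S$ of $V\setminus O_j$ has $|S|/n\le c(S)<\delta/J$. Put $u:=1-h_{O_j}$ and $u_S:=u\mathbf 1_S$. The function $u$ vanishes on $O_j$ and satisfies $u=q+(1-q)Pu$ elsewhere. On $S$ we have $Pu_S=Pu$, and so $(I-P)u_S\le q$. Outside $S$ we have $(I-P)u_S\le0$. By \eqref{eq:positive}, the functions $u_S$ satisfy \eqref{eq:family}. Moreover $\sum_S\|u_S\|_2^2=\|u\|_2^2\ge(1-c(O_j))^2\ge1/4$, so Lemma \ref{lem:family} applies.

\paragraph{Case 2: all $J$ clusters are chosen.}
Let $A$ be their union, and let $u_j(x)$ be the probability that the killed walk from $x$ meets $A$ and does so first in $A_j$. Then $\sum_ju_j=h_A\le1$ and $\pi(u_j)\le c(A_j)\le1/J$. The function $u_j$ equals $1$ on $A_j$, vanishes on the other clusters, and satisfies $u_j=(1-q)Pu_j$ outside $A$.

Start the walk uniformly, and record the label $j$ at every visit to $A_j$. Let $\rho$ be the number of maximal runs of equal labels in this sequence, so that $\E\rho\le1/q$. A run with label $j$ begins outside $O_j$. By the strong Markov property, it is followed by a run with a smaller label with probability at most $1/4$. The expected number of decreases of the label is thus at most $\E\rho/4$. By reversal, the same holds for increases. Counting the first run separately gives $\E\rho\le c(A)+\E\rho/2$. As $\rho$ is at least the number of clusters met,
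\begin{equation}
\label{eq:runs}
\delta\le\sum_jc(A_j)\le\E\rho\le2c(A)\le2 .
\end{equation}

A visit to $x\in A_j$ ends its run with probability $1-(1-q)Pu_j(x)$, which is at least $(I-P)u_j(x)$. Outside $A_j$ we have $(I-P)u_j\le0$. By \eqref{eq:positive} and \eqref{eq:runs},
\[
\sum_j\|(I-P)u_j\|_1\le\frac2n\sum_j\sum_{x\in A_j}\big(1-(1-q)Pu_j(x)\big)=2q\,\E\rho\le4q .
\]
So \eqref{eq:family} holds. It remains to show that $\sum_j\|u_j\|_2^2\ge\varepsilon^2$.

Suppose not. Colour the clusters independently and uniformly with three colours, and let $f_i$ be the sum of the $u_j$ of colour $i$. The expectation of $\sum_i\|f_i-h_A/3\|_2^2$ is $\frac23\sum_j\|u_j\|_2^2$, so some colouring makes this sum at most $\varepsilon^2$. For that colouring, \eqref{eq:runs} gives
\[
\pi\big(\min_if_i\big)\ge\frac{c(A)}3-\varepsilon\ge\frac\delta6-\varepsilon=\varepsilon .
\]
Put $\alpha:=q\min_if_i$. It vanishes on $A$, and outside $A$ we have $Pf_i-f_i=qPf_i\ge qf_i\ge\alpha$. Since $0\le f_i\le1$, double stochasticity and \eqref{eq:positive} give
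\[
\frac1n\sum_i\sum_{x,y}P_{xy}\big(f_i(y)-f_i(x)\big)^2=2\sum_i\pi\big(f_i(I-P)f_i\big)\le\sum_i\|(I-P)f_i\|_1\le4q .
\]
By the Cauchy--Schwarz inequality, the sum on the right of Lemma \ref{lem:crossing} is at most $n\sqrt{12q}\le4n\sqrt q$. That lemma now gives
\[
(\varepsilon qn)^2\le96(J+2g)\,n\sqrt q,
\]
which contradicts the definition of $q$. This proves the bound on $\mu_k$.

Finally, if $g\le1$ then $\mu_k\le C(k/n)^{2/3}$ for a universal $C\ge1$. Together with $\mu_1=0$, this gives $\Cnt_P(x)\ge\max\{1,\lfloor n(x/C)^{3/2}\rfloor\}$ for $x\in(0,1]$. \qed

\section{Proof of Proposition \ref{prop:grids}}
\label{app:grids}

In this appendix norms and inner products are not normalised. Let $\Q(f):=\langle f,\Delta f\rangle$ be the sum of $(f(x)-f(y))^2$ over the edges, and let $\Q_B(f)$ be the same sum over the edges with an endpoint in $B$. We use the Poincar\'e inequality on an $h\times h$ square $S$: if $\bar f$ is the mean of $f$ on $S$, then $\sum_S(f-\bar f)^2$ is at most $h^2$ times the sum of $(f(x)-f(y))^2$ over the edges inside $S$.

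\subsection{Transition Probabilities}

We follow Nash's argument \citep[see][]{DS96}. For $1\le h\le N$, cover the grid by $h\times h$ squares so that each vertex lies in at most four of them. If $f\ge0$ and $\sum_xf(x)=1$, the Poincar\'e inequality gives $\|f\|^2\le4h^2\Q(f)+4/h^2$. Since $0\preceq I-\Delta/8\preceq I$ and $\|\Sigma\|=1$, convexity of the squared norm gives $\|f\|^2-\|Pf\|^2\ge\Q(f)/16$.

Fix $w$ and put $a_k:=\sum_v(P^k_{vw})^2$. This sequence is non-increasing, with $a_0=1$ and
\[
a_k\le64h^2(a_k-a_{k+1})+4/h^2 .
\]
While $a_k\ge8/n$, the choice $h=\lceil\sqrt{8/a_k}\,\rceil\le N$ yields $a_k-a_{k+1}\ge2^{-12}a_k^2$, and hence $1/a_{k+1}\ge1/a_k+2^{-12}$. Therefore $a_k\lesssim1/\min\{k+1,n\}$. The same argument for $P^\top$ bounds the rows. Applying the Cauchy--Schwarz inequality to $P^k=P^{\lfloor k/2\rfloor}P^{\lceil k/2\rceil}$ gives $p_k\lesssim1/\min\{k,n\}$.

\subsection{Singular Values on the Periodic Grid}

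The Fourier basis diagonalises $I-P$. Its singular values are the moduli of
\[
\nu(\theta)=\frac14\Big(\sin^2\frac{\theta_1}2+\sin^2\frac{\theta_2}2\Big)+\frac12\Big(1-\frac{e^{\mathrm i\theta_1}+\sqrt2\,e^{\mathrm i\theta_2}}{1+\sqrt2}\Big),
\]
where $\theta=2\pi a/N$ and $a\in\mathbb Z^2\cap(-N/2,N/2]^2$. The real part is $\gtrsim\|\theta\|^2$. The imaginary part and the bound $|\sin y-y|\le y^2$ then give $|\nu(\theta)|\gtrsim\|\theta\|^2+|\theta_1+\sqrt2\,\theta_2|$. So $|\nu(\theta)|\le x$ implies
\[
|a_1+\sqrt2\,a_2|\lesssim Nx,\qquad|a_1-\sqrt2\,a_2|\lesssim N\sqrt x .
\]
For distinct points of the lattice $\{(a_1+\sqrt2a_2,\ a_1-\sqrt2a_2)\}$, the product of the two coordinate differences is a non-zero integer. An axis-parallel rectangle of area less than one thus contains at most one lattice point, and a rectangle of area $y$ contains at most $1+y$. Hence $\Cnt_P(x)\lesssim1+nx^{3/2}$.

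\subsection{Singular Values on the Planar Grid}

We use a discrete form of the classical parabolic Poincar\'e inequality. Let $h\le M$ be a power of two, and cut the grid into $h\times h$ \emph{cells}. For each $j$, the lanes numbered $(j-1)h+1,\dots,jh$ pass together through a cyclic sequence of cells and fill them. They enter each cell through one side and leave through another. The two remaining sides lie in the first or last lane of the group. Cut each cyclic sequence into \emph{tubes} of $h$ consecutive cells, with at most one shorter tube per sequence. The number of tubes is at most $n/h^3+M/h\le2n/h^3$.

Give the $i$-th lane of a group the weight $\phi(i):=\min\{i,h+1-i\}/h$, so that $\phi\le1$ and $\sum_i\phi(i)\ge h/4$. For a cell $S$, let $f_S$ be the $\phi$-weighted average of $f$ over its entry side. If $\bar f$ is the mean of $f$ on $S$, then summing along the lines perpendicular to that side gives
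\[
(f_S-\bar f)^2\le\frac4h\sum_{\text{entry side}}(f-\bar f)^2\le\frac4h\Big(\frac2h\sum_S(f-\bar f)^2+2h\,\Q_S(f)\Big).
\]
With the Poincar\'e inequality, this yields
\begin{equation}
\label{eq:cell}
\sum_S(f-f_S)^2\lesssim h^2\Q_S(f).
\end{equation}

Let $B$ be a tube with first cell $S_0$, and let $S$ be a later cell of $B$. Let $\psi$ equal the lane weight on the cells from $S_0$ up to but excluding $S$, and zero elsewhere. Telescoping along each lane gives
\[
\langle\psi,(I-\Sigma)f\rangle=(f_{S_0}-f_S)\sum_i\phi(i).
\]
We have $\|\psi\|^2\le h^3$. At most $4h^3$ edges meet the support of $\psi$, and $\psi$ changes by at most $1/h$ across each of them, apart from the $2h$ edges by which the lanes enter and leave the support. So $\Q(\psi)\le6h$. Since $I-\Sigma=2(I-P)-\Delta/8$, the Cauchy--Schwarz inequality gives
\[
(f_{S_0}-f_S)^2\lesssim h\sum_B\big((I-P)f\big)^2+\frac1h\Q_B(f).
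\]
Combining this with \eqref{eq:cell} and $|B|\le h^3$,
\[
\sum_B(f-f_{S_0})^2\lesssim h^2\Q_B(f)+h^4\sum_B\big((I-P)f\big)^2 .
\]

Now suppose that $f_{S_0}=0$ for every tube. This defines a subspace of codimension at most $2n/h^3$. By \eqref{eq:P}, $\Q(f)\le16\langle f,(I-P)f\rangle$. Summing over the tubes,
\[
\|f\|^2\lesssim h^2\|f\|\,\|(I-P)f\|+h^4\|(I-P)f\|^2 .
\]
Hence $\|(I-P)f\|\ge c_0h^{-2}\|f\|$ on this subspace, for a universal $c_0>0$. It follows that $\Cnt_P(x)\le2n/h^3$ whenever $x<c_0/h^2$.

If $x\ge c_0$, the bound $\Cnt_P(x)\le n$ suffices. Otherwise take the largest power of two $h\le M$ with $x<c_0/h^2$. If $h=M$, then $\Cnt_P(x)\le8$. If $h<M$, then $x\ge c_0/(4h^2)$, and so $\Cnt_P(x)\lesssim nx^{3/2}$. \qed

\end{document}
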